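# Structural Limits on Ranking and Dominance Testing in CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional preference networks (CP-nets) describe preferences by a directed graph and a set of tables. In this paper, we determine which classes of graphs of bounded indegree allow outcomes to be compared efficiently. Tables are explicit, domains may have any size, and we assume the Exponential Time Hypothesis. For acyclic CP-nets with complete tables, dominance testing is polynomial if and only if splitting the graphs at their root variables leaves pieces of bounded size. For consistent CP-nets, cyclic or not, ordering queries are polynomial if and only if the strongly connected components have bounded size. Both lower bounds hold even when every table row is a strict total order. Under the Strong Exponential Time Hypothesis we also obtain exact exponents. For example, on a fixed chain of $m\geq4$ variables with $d$ values and strict total rows, dominance can be tested in time $O(d^{m-1})$ but not $O(d^{m-1-\varepsilon})$. Our ordering algorithm uses a new outcome rank that permits indifference and incomplete tables together. It takes linear time on every consistent acyclic CP-net, a case that Boutilier et al. conjectured to be hard.

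**Keywords:** CP-Nets, Dominance Testing, Ordering Queries, Complexity Dichotomies

## 1 Introduction

A CP-net (Boutilier et al., 2004) records how a person's preference over each variable depends on the values of other variables. These dependencies form a directed graph, called the structure. There are two basic ways to compare outcomes, that is, assignments to all of the variables. A dominance query asks whether the CP-net entails that one outcome is better than another. An ordering query asks only for an order on the two outcomes that contradicts nothing the CP-net entails.

Laing, Thwaites and Gosling (2017) address both queries by giving each outcome of an acyclic CP-net a numerical rank. Sorting by rank answers ordering queries, and comparing ranks prunes the search that answers dominance queries. They emphasise multivalued variables and indifference, and they support their pruning method by experiment. Their work raises two questions. On which structures can pruning, or any other technique, make dominance testing efficient? And how far beyond their setting do efficient ranks exist?

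We answer these questions for classes of structures of bounded indegree. Throughout, tables are listed explicitly and domain sizes are part of the input. Our algorithms are unconditional. Our running time lower bounds assume the Exponential Time Hypothesis (ETH) or, for precise exponents, its strong form (SETH).

For dominance, we consider acyclic CP-nets with complete tables. If deleting a root variable disconnects the structure, then a query splits into independent queries on the two sides. Repeating this leaves a collection of pieces, each of which can be searched exhaustively. We prove that, under ETH, this accounts for every tractable class: if the pieces have unbounded size, then there is no polynomial time algorithm, whatever their shape (Theorem 5). For strict tables and a fixed structure with one root, we also find the optimal exponent under SETH. It equals the number of non-root variables in the largest piece, provided that this number exceeds the indegree by at least two (Corollary 2). On a chain of four or more variables with $d$ values, no pruning method can therefore improve on the worst case of exhaustive search by a factor of $d^{1+\varepsilon}$.

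For ordering queries, Boutilier et al. (2004) gave a linear time method for acyclic CP-nets with strict, complete tables. When discussing indifference and incomplete tables, they left the complexity open and conjectured that the problem is hard. Laing et al. (2017) gave a polynomial time method for complete tables with indifference, assuming that exchanging indifferent values never affects a child's preferences. We give a linear time rank for all consistent acyclic CP-nets (Theorem 1), and we show that no sum of local weights can do the same. Our rank remains polynomial for cyclic structures whose strongly connected components have bounded size. Under ETH, no other class of bounded indegree admits efficient ordering, even with strict, complete tables (Theorem 3).

Earlier complexity results mostly concern binary variables and particular shapes of graph. In the binary case, dominance is tractable on trees and on polytrees of bounded indegree (Boutilier et al., 2004; Bigot et al., 2013). It is NP-hard on acyclic structures of indegree three (Lukasiewicz and Malizia, 2019) and PSPACE-complete when cycles are allowed (Goldsmith et al., 2008). Yaman and desJardins (2007) transfer results for binary variables to multivalued CP-nets with monotone preferences.

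The closest work to ours is that of Chen and Giménez (2010), refined by Bäckström and Jonsson (2013). Under an assumption from parameterised complexity, Chen and Giménez show that planning is tractable on a class of causal graphs exactly when its connected components are bounded. They give a similar classification of reversible planning by strongly connected components. These results do not transfer to CP-nets with complete tables. A planning problem can forbid any change of value, whereas a complete table always permits a change between two values in at least one direction. Thus, a variable cannot simply be told to remember something. The boundary is also different, as there are arbitrarily large connected structures on which dominance is easy. Our reductions allow memory to be corrupted, bound the number of corruptions, and repeat a test until some repetition must be free of them. We borrow the standard division of a formula's variables into groups (see Pătraşcu and Williams, 2010) and a self-reduction argument of Selman (1979).

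The ranks of Domshlak et al. (2003), Li et al. (2011) and Laing et al. (2017) are sums of local terms. Ours is closer to the lexicographic orderings of Boutilier et al. (2004), Wilson (2011) and Fargier and Mengin (2021). Rauer and Basu (2026) use search trees labelled by sets to study consistency. Our proof also uses a device familiar from reversible planning, in which ancestors are moved to enable a change and are then moved back (Helmert, 2006; Chen and Giménez, 2010).

We give the necessary background in §2 and construct our ranks in §3. Ordering queries are classified in §4 and dominance queries in §5. In §6, we discuss the scope of these results. The longer proofs are in Appendix A.

## 2 Preliminaries

In this section, we define CP-nets and the two queries. We then describe two ways of building table rows that both of our reductions use.

### 2.1 CP-Nets

**Definition 1: CP-Net.** A *CP-net* $N$ consists of a loopless directed graph $G$ on a set $V$ of variables, a finite domain $\mathrm{Dom}(X)$ for each $X\in V$, and a table for each $X$. For every assignment $u$ to the parents $\mathrm{Pa}(X)$, the table has a *row*, which is a preorder $\succsim_u$ on $\mathrm{Dom}(X)$. We call $N$ *complete* if all rows are total preorders, and *standard* if all rows are linear orders.

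Each row is stored with its parent assignment. It is given as a directed graph on $\mathrm{Dom}(X)$, with arcs pointing to weakly better values, whose reflexive transitive closure is the row. We write $|N|$ for the total size and $d$ for the largest domain size. Running times are for a random access machine. For an outcome $o$, we write $o[X]$ for the value of $X$, and we use the same notation for sets of variables.

A *flip* $o'\to o$ changes one variable $X$ so that $o[X]\succsim_u o'[X]$, where $u=o[\mathrm{Pa}(X)]$. We write $o'\leadsto o$ if a sequence of zero or more flips leads from $o'$ to $o$. A flipping sequence is *closed* if it is non-empty and ends where it began. The CP-net is *consistent* if no closed sequence contains a strictly improving flip. An acyclic standard CP-net has no closed sequence (Boutilier et al., 2004, Theorem 1).

**Definition 2: Entailment and Queries.** Let $N$ be consistent. We write $N\vDash o\succ o'$ if $o'\leadsto o$ holds and $o\leadsto o'$ does not. We write $N\vDash o\sim o'$ if both hold. A *dominance query* asks whether $N\vDash o\succ o'$. An *ordering query* asks for a true statement from among $N\nvDash o\succ o'$ and $N\nvDash o'\succ o$.

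An algorithm for these queries needs to be correct, and to meet its time bound, only on consistent inputs.

ETH states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. SETH states that, for every $\varepsilon>0$, there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$ (Impagliazzo and Paturi, 2001).

### 2.2 Ladders and Fields

**Definition 3: Ladder.** A *ladder* has values $0,\dots,L$, and its *step* $i$ joins $i-1$ to $i$. Suppose that some steps are *open*, no two of them consecutive. The corresponding row is obtained from $0\succ1\succ\cdots\succ L$ by exchanging $i-1$ and $i$ for every open step $i$.

Thus, the only way to move up a ladder is to *climb* a single open step. Every downward move is a flip, except the reversal of an open step.

We also use values that are tuples of *fields*. Each field has a linear order, which may depend on the parents and on the earlier fields. Its range may depend on the earlier fields. Tuples are compared lexicographically, so each row is a linear order. The *type* of a flip is the first field that it changes. A flip must improve this field, but it may set all later fields arbitrarily.

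When analysing a flipping sequence, we call the successive outcomes *moments*, and we call a contiguous part of the sequence a *stretch*.

**Remark 1.** Definition 1 allows a table to ignore a parent, but our lower bounds do not rely on this. Given a standard CP-net, add three values $\star,\circ,\bullet$ to every domain. Place $\star$ below the old values and place $\circ,\bullet$ below $\star$. Let $\circ\succ\bullet$ exactly when an even number of parents equal $\star$. When ordering old values, treat a parent's new values as one fixed old value. Now every parent matters, and reachability between old outcomes is unchanged. In a closed sequence, no variable enters or leaves $\star$ or the set of old values, so only variables with old values flip. Hence, consistency is also unchanged.

## 3 Outcome Ranks

In this section, we define a rank for an arbitrary CP-net. Let $\sigma(G)$ be the size of the largest strongly connected component of $G$.

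### 3.1 Calculating Outcome Ranks

Indifference may allow a parent to change its value and later change it back. We therefore consult every row that the parents can reach in this way.

**Definition 4: Rank.** Let $S_1,\dots,S_h$ be the strongly connected components of $G$, in topological order. Given an outcome $o$, define sets $E_i\subseteq\mathrm{Dom}(S_i)$ and digits $r_i$ for $i=1,\dots,h$ as follows.

1. Form a directed graph $\Gamma_i$ on $\mathrm{Dom}(S_i)$. It has an arc $x\to x'$ when $x$ and $x'$ differ on one variable $X$ and, for some $w\in E_1\times\cdots\times E_{i-1}$, the row of $X$ selected by $(w,x)$ lists the arc $x[X]\to x'[X]$.
2. Number the strongly connected components of $\Gamma_i$ from $0$, in topological order, by a fixed deterministic procedure.
3. Let $E_i$ be the component that contains $o[S_i]$, and let $r_i$ be its number.

The *rank* $r(o)$ is the string $(r_1,\dots,r_h)$. Ranks are compared lexicographically, so they can also be read as integers in base $d^{\sigma(G)}$.

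**Theorem 1.** Let $N$ be a consistent CP-net, which may have indifference and incomplete rows. Then
$$N\vDash o\succ o'\implies r(o)>r(o'),\qquad N\vDash o\sim o'\iff r(o)=r(o').$$
A rank can be calculated in time $O(|N|)$ if $G$ is acyclic, and in time $O(d^{\sigma(G)}|N|)$ if $\sigma(G)$ is bounded.

**Proof:** If two outcomes share their first $i-1$ digits then, by induction, they share $E_1,\dots,E_{i-1}$ and $\Gamma_i$.

Consider a flip $o'\to o$ of a variable in $S_i$. The outcomes agree on the earlier components, so they share $\Gamma_i$. Their values on those components lie in $E_1\times\cdots\times E_{i-1}$, so $\Gamma_i$ has a path from $o'[S_i]$ to $o[S_i]$. Thus, the $i$th digit does not decrease. If it is unchanged, then so are all later digits, because the outcomes agree on the later components. Hence, $o'\leadsto o$ implies $r(o')\leq r(o)$.

It remains to show that outcomes of equal rank can reach each other. Such outcomes lie in the same set $E_1\times\cdots\times E_h$. We show by induction on $i$ that any element of $E_1\times\cdots\times E_i$ can reach any other by flips in $S_1\cup\dots\cup S_i$. Take a path in $\Gamma_i$ between the two values of $S_i$. For each arc, move the earlier components to a witness $w$ and then make the flip. The earlier components can be moved in this way by induction, since their rows do not depend on $S_i$. Finally, move them to their target values.

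If $G$ is acyclic, then $\Gamma_i$ is a union of rows of one table. We find these rows by checking each parent value for membership of its set $E_j$, and we find the components in linear time. In general, checking a row takes $O(d^{\sigma(G)})$ time per parent, and each listed arc gives at most $d^{\sigma(G)-1}$ arcs of $\Gamma_i$. $\blacksquare$

**Corollary 1.** Any $k$ outcomes of a consistent acyclic CP-net can be ordered in time $O(k|N|)$ so that every entailed preference is respected, with ties exactly between indifferent outcomes.

**Proof:** Calculate the ranks and apply radix sort. $\blacksquare$

### 3.2 Why Local Weights Are Not Enough

The rank of Laing et al. (2017) is a sum of terms, each of which depends on one variable and its parents. The following example shows that this form must be abandoned when indifference and incomplete rows occur together.

**Example 1.** Take the chain $X_1\to\cdots\to X_h\to Y$. Each $X_i$ has domain $\{a_0,a_1,e_0,e_1\}$, and $Y$ has domain $\{y,\bar y\}$. The only statements are as follows.

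| Variable | Parent value | Statements |
|---|---|---|
| $X_1$ | none | $a_0\sim e_0,\ a_1\sim e_1$ |
| $X_i$, $i>1$ | $e_c$ | $a_0\sim e_c,\ a_1\sim e_{1-c}$ |
| $Y$ | $e_0$ | $y\succ\bar y$ |
| $Y$ | $e_1$ | $\bar y\succ y$ |

For every outcome, each of $E_1,\dots,E_h$ has the form $\{a_b,e_c\}$. The graph formed for $Y$ therefore has a single arc, so every flip of $Y$ increases the rank. The proof that flips never decrease the rank did not use consistency, so this CP-net is consistent.

For $b\in\{0,1\}^h$, let $x_b=a_{b_1}\cdots a_{b_h}$. The corresponding set $E_h$ contains $e_c$, where $c$ is the parity of $b_1+\dots+b_h$. Hence, $x_by\succ x_b\bar y$ is entailed for even parity, and the reverse is entailed for odd parity. Any real function $f$ that respects the entailed strict preferences must then satisfy
$$\sum_b(-1)^{b_1+\dots+b_h}\big(f(x_by)-f(x_b\bar y)\big)>0.$$
The left side is linear in $f$ and vanishes if $f$ ignores any one variable. Thus, however $f$ is written as a sum, some term depends on all of the variables. This is the parity argument of Minsky and Papert (1969).

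## 4 Ordering Queries for Cyclic CP-Nets

Theorem 1 searches each strongly connected component exhaustively. In this section, we show that this is essentially unavoidable, whatever the shape of the component.

**Theorem 2.** Fix a strongly connected graph $G$ on $m\geq3$ variables, with indegree at most $\kappa$. Let $\varphi_0,\varphi_1$ be CNF formulas on the same $n$ Boolean variables, each with $q$ clauses. There is a standard CP-net $N$ with structure $G$ and $d=O(2^{n/(m-2)}q^2)$, with distinct outcomes $o_0,o_1$, such that:

(a) if $\varphi_e$ is satisfiable, then $o_e\leadsto o_{1-e}$;

(b) if either formula is unsatisfiable, then $N$ is consistent.

It can be constructed in time $d^{\kappa+1}\mathrm{poly}(n,q)$.

### 4.1 Construction

One variable, $Q$, will climb a long ladder. The first half of the ladder tests $\varphi_0$ and the second half tests $\varphi_1$. The following lemma provides a way to reset all of the variables that cannot be used repeatedly unless the whole ladder is climbed.

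**Lemma 1.** Let $G$ be strongly connected on $m\geq2$ variables, let $Q$ be a variable, and let $L\geq1$. Suppose that each assignment to $\mathrm{Pa}(Q)$ marks some of the steps $1,\dots,L$ as *signalled*, no two of them consecutive. We can give $Q$ the *rungs* $0,\dots,L$ and at most two further values, and give every other variable a first field, its *level*, with at most four values, one of which is its *rest* level. The rows of $Q$ and the orders on levels can be chosen to be linear and to satisfy the following, whatever the later fields are.

(a) If all levels are at rest and step $i$ is signalled, then $Q$ can flip from rung $i-1$ to rung $i$.

(b) If all levels are at rest and $Q$ is at rung $L$, then flips of $Q$ and level flips can bring $Q$ to rung $0$ with all levels at rest. Every variable flips in this sequence.

(c) Every closed sequence in which some level changes contains, when read cyclically, an *ascent*. This is a stretch in which $Q$ goes from rung $0$ to rung $L$, stays on the rungs, and moves up only by single signalled steps, while the other variables make at most $4^m$ level flips.

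Proof in Appendix A.

Choose a variable $P$ and a spanning tree of $G$ directed away from $P$. Let $Q$ be a leaf of this tree, and let $\tau(v)$ be the tree parent of $v\neq P$. Also choose a spanning tree directed towards $Q$. Let $\mathrm{In}(v)$ be the set of variables whose arc in this second tree enters $v$.

Divide the Boolean variables evenly into $m-2$ groups, one for each variable $v$ other than $P$ and $Q$. Put $D=2^{\lceil n/(m-2)\rceil}$ and $D_v=D$. Give $P$ an empty group and put $D_P=1$. The residues modulo $D_v$ encode the assignments to the group of $v$. Number the clauses of $\varphi_0$ as $C_1,\dots,C_q$ and those of $\varphi_1$ as $C_{q+1},\dots,C_{2q}$. We will choose an integer $K=O(D)$ and an even integer $\Lambda=O(q)$ in the proof.

Each $v\neq Q$ has fields $(\text{level},a,p,j,t)$. We say that a variable $v$ *hears* $(j,e)$ if every $w\in\mathrm{In}(v)$ has $j_w=j$ and $\sum_{w\in\mathrm{In}(v)}t_w\equiv e\pmod2$. The fields after the level are as follows.

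- The *data* $a$ lies in $\{0,\dots,2D_v-1\}$, with larger values preferred. It encodes an assignment by its residue modulo $D_v$.
- The *pulse* $p$ of $P$ lies in $\{0,\dots,K\}$, with larger values preferred. For other $v$, it is a bit with preferred value $p_{\tau(v)}\bmod2$.
- The *index* $j$ lies in $\{1,\dots,2q\}$, with larger values preferred.
- If the assignment encoded by $a$ makes a literal of $C_j$ true, then $v$ is *active*, and $t\in\{0,\dots,\Lambda\}$ with larger values preferred. Otherwise, $t$ is a bit, and $1$ is preferred exactly when $v$ hears $(j,1)$.

Let $L=2Kq\Lambda$. Divide the steps of $Q$ into *blocks* of $\Lambda$ steps, and divide the blocks into *rounds* of $q$ blocks. In each of the first $K$ rounds, label the blocks $1,\dots,q$. In each of the last $K$ rounds, label them $q+1,\dots,2q$. Step $i$, in a block labelled $j$, is signalled when $Q$ hears $(j,i\bmod2)$. Consecutive steps are never both signalled, so Lemma 1 completes the tables.

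In the outcome $o_e$, all levels are at rest, $Q$ is at rung $eL/2$, and every other $v$ has $(a,p,j,t)=(eD_v,0,1,0)$. The proof of Theorem 2 is completed in Appendix A.

### 4.2 Classification

**Theorem 3.** Assume ETH, and let $\mathcal C$ be a class of directed graphs of bounded indegree. The following are equivalent.

(i) Ordering queries can be answered in polynomial time for all consistent CP-nets with structure in $\mathcal C$.

(ii) They can be answered in polynomial time for all consistent standard CP-nets with structure in $\mathcal C$.

(iii) The parameter $\sigma$ is bounded on $\mathcal C$.

**Proof:** Theorem 1 shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that (ii) holds with running time $O(|N|^c)$, where $c\geq1$, but that $\sigma$ is unbounded. Let $\kappa$ bound the indegree, and fix $G\in\mathcal C$ with a component of size $m\geq3$. We apply Theorem 2 to this component. Each variable outside it gets two values, a constant row, and the same value in $o_0$ and $o_1$. Such variables cannot flip in a closed sequence.

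Given a 3-CNF formula, we fix its $n$ variables one at a time by adding unit clauses. Let $\varphi_0$ and $\varphi_1$ result from the two choices for the next variable. Ask the ordering query for $o_0$ and $o_1$, and keep $\varphi_e$ if the answer is $N\nvDash o_e\succ o_{1-e}$. If no answer arrives within the time bound, keep either formula.

If only $\varphi_e$ is satisfiable, then $N$ is consistent and $N\vDash o_{1-e}\succ o_e$, so we keep $\varphi_e$. If both are satisfiable, then the choice does not matter. Thus, if the original formula is satisfiable, the final assignment satisfies it. This decides 3-SAT in time $2^{c(\kappa+1)n/(m-2)}\mathrm{poly}(n)$. As $m$ can be arbitrarily large, ETH fails. $\blacksquare$

Any rank that respects entailed preferences answers ordering queries. Under ETH, Theorem 3 therefore excludes polynomial time ranks of every form on the classes that violate (iii).

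## 5 Dominance Queries

In this section, all structures are acyclic. A *root* is a variable without parents. Connectivity and cut vertices refer to the underlying undirected graph.

### 5.1 Splitting at Roots

**Definition 5: Piece.** A *piece* of $G$ is a set $B$ of variables that contains the parents of its members and induces a connected graph in which no root is a cut vertex. Let $\beta(G)$ be the largest number of non-root variables in a piece.

**Example 2.** A chain of $m$ variables has $\beta=m-1$. A root with any number of childless children has $\beta=1$. The zigzag
$$S_1\to X_1\leftarrow S_2\to X_2\leftarrow\cdots\leftarrow S_h\to X_h$$
also has $\beta=1$. Adding the single arc $S_1\to X_h$ turns it into one piece, with $\beta=h$.

**Lemma 2.** Given an acyclic graph $G$, we can find in polynomial time a collection of pieces with the following property. For every complete CP-net with structure $G$, we have $o'\leadsto o$ if and only if $o'[B]\leadsto o[B]$ in the restriction to each piece $B$ of the collection.

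**Proof:** Different connected components are independent. Suppose that a root $s$ is a cut vertex. Write $V=V_1\cup V_2$, where $V_1\cap V_2=\{s\}$ and no arc joins the non-empty sets $V_1\setminus\{s\}$ and $V_2\setminus\{s\}$. Each $V_i$ contains the parents of its members, so a flipping sequence restricts to one on each $V_i$.

Conversely, take a sequence on each $V_i$. List its flips of variables other than $s$, and tag each with the current value of $s$. In each list, the tags weakly improve and lie between $o'[s]$ and $o[s]$. The row of $s$ is total, so we can merge the lists, preserving the order of each, so that the tags still weakly improve. Inserting the necessary flips of $s$ gives a sequence from $o'$ to $o$.

We repeat this splitting until every part is a piece. $\blacksquare$

A piece always lies within one side of a split, so $\beta(G)$ is attained by a member of this collection.

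### 5.2 Encoding a Formula in a Piece

We now show that every non-root variable of every piece can be made to contribute to the difficulty of a query.

**Theorem 4.** Fix an acyclic graph $G$ with indegree at most $\kappa$ and $\beta(G)=k\geq1$. Let $\varphi$ be a CNF formula with $n$ variables and $q\geq2$ clauses. There is a standard CP-net $N$ with structure $G$ and $d=O(2^{n/k}q^3)$, with outcomes $o,o'$, such that $N\vDash o\succ o'$ if and only if $\varphi$ is satisfiable. It can be constructed in time $d^{\kappa+1}\mathrm{poly}(n,q)$.

The variables will pass through the clauses many times, each keeping its own counter. A non-root stores part of a truth assignment as the difference between its counter and that of a parent. For each clause, the variables must agree on a message, which names a non-root whose part satisfies the clause. A root cannot be held to one message, since it can pass through all of its values. Instead, it conveys a message by how far it runs ahead of its children. Cycles in the underlying graph force all of its children to read the same message.

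Let $B$ be a piece with $k$ non-roots and $m$ variables in all. Variables outside $B$ get two values, a constant row, and the same value in $o$ and $o'$. We ignore them from now on. Call a non-root a *leaf* if it has no child in $B$, and *inner* otherwise. Identify the non-roots with $1,\dots,k$, and choose a parent $\pi(v)$ for each non-root $v$.

Divide the Boolean variables evenly into $k$ groups, one for each non-root. Let $D=2^{\lceil n/k\rceil}$, and let the residues modulo $D$ encode the assignments to each group. Number the clauses $C_0,\dots,C_{q-1}$. Give the roots distinct numbers $\nu(s)\in\{0,\dots,m-1\}$, and define
$$\Delta=m(m+1)+1,\qquad \delta_s(y)=\Delta\,(k+1)^{\nu(s)}\,y\quad(1\leq y\leq k).$$
Let $\delta_{\max}$ be the largest of these offsets. We will choose integers $K=O(Dq)$ and $\Lambda=O(q)$, with $K\geq D$, in the proof. Put $I=(K+2D)q$.

- A root has fields $(i,t)$. Its *slot* $i$ lies in $\{0,\dots,I\}$ and its *tick* $t$ lies in $\{0,\dots,\Lambda+\delta_{\max}\}$. Larger values are preferred in both fields.
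- An inner variable has fields $(i,y,t)$. Larger values are preferred for its slot $i\in\{0,\dots,I\}$ and its *message* $y\in\{1,\dots,k\}$. Its tick $t$ is a ladder on $\{0,\dots,\Lambda\}$.
- A leaf is a single ladder with $Kq\Lambda$ steps. These are labelled, in lexicographic order, by the pairs $(i,t)$ with $0\leq i<Kq$ and $1\leq t\leq\Lambda$.

**Definition 6: Support.** The parents of a non-root $v$ *support* $(i,y,t)$ if the following hold.

(S1) Every parent $u$ has $i_u\equiv i\pmod q$.

(S2) Every inner parent $u$ has $y_u=y$.

(S3) If $y=v$, then the assignment to group $v$ encoded by $(i_{\pi(v)}-i)/q$ modulo $D$ makes a literal of $C_{i\bmod q}$ true.

(S4) Every inner parent $u$ has $t_u=t$, and every root parent $s$ has $t_s=t+\delta_s(y)$.

For an inner variable with slot $i$ and message $y$, step $t$ is open when its parents support $(i,y,t)$. For a leaf, step $(i,t)$ is open when its parents support $(i,y,t)$ for some $y$. This $y$ is then unique, by (S2) and (S4). The parents determine $i$ modulo $q$ and $t$ modulo $\Delta$, so consecutive steps are never both open.

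In $o'$, every field and every leaf has its smallest numerical value. In $o$, every leaf is at the top of its ladder, and every other variable has slot $I$ and its remaining fields as in $o'$. The proof of Theorem 4 is completed in Appendix A.

### 5.3 Classification

**Theorem 5.** Assume ETH, and let $\mathcal C$ be a class of acyclic graphs of bounded indegree. The following are equivalent.

(i) Dominance queries can be answered in polynomial time for all consistent complete CP-nets with structure in $\mathcal C$.

(ii) They can be answered in polynomial time for all standard CP-nets with structure in $\mathcal C$.

(iii) The parameter $\beta$ is bounded on $\mathcal C$.

**Proof:** Let $\kappa$ bound the indegree. A piece is either a single root or has at most $(\kappa+1)\beta(G)$ variables. If (iii) holds, we can therefore decide both $o'\leadsto o$ and $o\leadsto o'$ by searching each piece from Lemma 2 exhaustively. This gives (i), which implies (ii).

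Suppose that (ii) holds with running time $O(|N|^c)$, where $c\geq1$. For each fixed $G\in\mathcal C$ with $\beta(G)\geq1$, Theorem 4 gives an algorithm for 3-SAT with running time $2^{c(\kappa+1)n/\beta(G)}\mathrm{poly}(n)$. By ETH, $\beta$ is bounded. $\blacksquare$

**Corollary 2.** Fix an acyclic graph $G$ with exactly one root, indegree at most $\kappa$, and $\beta=\beta(G)\geq\kappa+2$. Dominance queries for standard CP-nets with structure $G$ can be answered in time $O(d^{\beta})$. Under SETH, they cannot be answered in time $O(d^{\beta-\varepsilon})$ for any $\varepsilon>0$.

**Proof:** For the lower bound, we may take $\varepsilon\leq1$. By Theorem 4, such an algorithm would solve $w$-SAT in time $2^{(1-\varepsilon/\beta)n}\mathrm{poly}(n)$ for every $w$.

For the upper bound, consider one piece and a leaf $z$ of that piece. There are at most $d^\beta$ assignments $x$ to its other variables. We need only the flips that move a variable up one place in its row. These form an acyclic graph on the assignments $x$, with $O(d^\beta)$ arcs.

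Let $Z(x)$ be the set of values of $z$ that can be reached from $o'$ together with $x$. This set is upward closed in the row selected by $x$, so it is determined by its size. It is the upward closure of the union of the sets $Z(x')$ over arcs $x'\to x$, with $o'[z]$ included when $x$ is the initial assignment. We can tabulate the sizes of these closures, for all pairs of rows that differ in one parent, in time $O(d^{\kappa+2})$. All of the sizes $|Z(x)|$ can then be found in topological order, in constant time per arc. $\blacksquare$

## 6 Discussion

Under ETH, we have classified the classes of structures of bounded indegree on which outcomes can be compared efficiently. Ordering queries are governed by strongly connected components, and neither indifference nor incomplete rows move the boundary. Dominance queries for complete acyclic CP-nets are governed by pieces. In both cases, a class is tractable only when a simple decomposition followed by exhaustive search is already polynomial. These are worst case results, so they are compatible with the experimental gains that Laing et al. (2017) report for rank pruning.

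Rank pruning also extends to our ranks. When searching from $o'$ towards $o$, we may discard any outcome whose rank exceeds $r(o)$. We may also stop as soon as we meet the rank $r(o)$, because Theorem 1 then guarantees a route to $o$. Indifference queries need no search at all.

Our classifications have three limitations. First, the reductions use growing domains, so they do not classify structures for a fixed domain size. Binary chains, for instance, are tractable. Second, if the indegree is unbounded, then a single table may be as large as the set of outcomes, and different parameters are needed. Third, we have not classified dominance for cyclic structures or for incomplete rows. Each of these is a natural direction for further work.

## Appendix A. Proofs

In the proofs of Theorems 2 and 4, all implied constants depend only on the fixed graph. In particular, they do not depend on $D$, $q$, $K$ or $\Lambda$.

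### Proof of Lemma 1

Choose a simple directed cycle $Q=R_0\to R_1\to\cdots\to R_{\ell-1}\to Q$, which we call the *ring*. Each ring variable has a predecessor on the ring. For every other variable, choose one parent as its predecessor, so that following predecessors always leads to the ring.

Every variable will have a distinguished *top* level (for $Q$, a top value $\top$). A variable off the ring has levels $0$ (rest) and $1$ (top). It prefers $1$ exactly when its predecessor is at the top.

In the sequences that we give for (b), every ring variable visits the top and none ends there. The variables off the ring can therefore all move to $1$ during the sequence and return to $0$ at the end. It is thus enough to prove (b) on the ring.

**Case 1: $\ell=2$.** Give $Q$ the rungs and the value $\top$. Give $R_1$ the levels $\mathsf a$ (rest), $\mathsf b$ and $\mathsf c$ (top). Call a pair of values for $(Q,R_1)$ *legal* if it is $(i,\mathsf a)$ for a rung $i$, or if it appears in the path
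$$(L,\mathsf a)\to(L,\mathsf b)\to(\top,\mathsf b)\to(\top,\mathsf c)\to(0,\mathsf c)\to(0,\mathsf a).$$
Each of the two variables prefers the values that form a legal pair to those that do not. The latter are compared by one fixed order for that variable. When $R_1$ is at $\mathsf a$, the rungs form a ladder whose open steps are the signalled ones. The remaining comparisons between legal pairs follow the displayed path. This gives (a) and (b).

A flip never turns a legal pair into an illegal one. In a closed sequence, the pair is therefore always legal or always illegal. If it is always illegal, then it is constant, as both variables follow fixed orders. If the pair is constant, or stays among the pairs $(i,\mathsf a)$, then the levels off the ring form an acyclic standard CP-net, so no level changes.

Otherwise, the pair traverses the whole displayed path, and it returns from $(0,\mathsf a)$ to $(L,\mathsf a)$ with $R_1$ at $\mathsf a$. During this return, the levels off the ring again form an acyclic standard CP-net, so they make at most $2^m$ flips. This is an ascent.

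**Case 2: $\ell\geq3$.** Let $Q$ be the ladder $\bot,0,\dots,L,\top$. Let the level of every other ring variable be the ladder $0,1,2,3$. On each ladder, call the two extremes *bottom* and *top*, and call the other values *middle*. The open steps are as follows.

- The first step is open when the predecessor is at the top.
- The last step is open when the predecessor is at the bottom.
- Any other step is open when the predecessor is in the middle. For $Q$, the step must also be signalled.

If $\ell$ is even, exchange "top" and "bottom" in these rules for $R_2$ only. An odd number of ring variables then follow the unexchanged rules. The rest level is $1$ for $R_{\ell-1}$ and $0$ for $R_1,\dots,R_{\ell-2}$. This gives (a).

For (b), let $R_{\ell-1}$ fall to $0$ and let $Q$ climb to $\top$. We now pass the top position around the ring. Suppose that $u$ is at the top, that all other ring variables are at the bottom, and that the successor $v$ of $u$ follows the unexchanged rules. Then $v$ climbs one step, $u$ falls to the middle, $v$ climbs again, $u$ falls to the bottom, and $v$ climbs to the top.

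Both falls are flips if we choose the middle value correctly. If $u$ follows the unexchanged rules, then only its last step is open, and it falls by way of its lowest middle value. Otherwise, only its first step is open, and it falls by way of level $2$.

There are two adjustments. If $\ell$ is even, then $R_2$ climbs alongside $R_1$, taking one step when $R_1$ is at the bottom, one when it is in the middle, and one when it is at the top. Then $R_1$ falls directly to the bottom. Also, the final pass, from $R_{\ell-1}$ to $Q$, stops after two moves. This leaves $Q$ at rung $0$ and $R_{\ell-1}$ at level $1$, as required.

For (c), take a closed sequence. Say that a ring variable *uses* an extreme if it is at that extreme at some, but not all, moments. Suppose that $v$ follows the unexchanged rules and uses the bottom. Then it climbs its first step, so its predecessor is sometimes at the top. If the predecessor were always at the top, then the order on the ladder of $v$ would be fixed, and $v$ could not return to an earlier position. Hence, the predecessor uses the top. Similarly, if $v$ uses the top, then its predecessor uses the bottom. Under the exchanged rules, the predecessor uses the same extreme as $v$.

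Going backwards once around the ring exchanges the extremes an odd number of times. Thus, $Q$ uses both extremes or neither. Now, as long as $Q$ stays within one of the classes bottom, middle and top, the levels of the other variables form an acyclic standard CP-net with at most $4^m$ outcomes. If $Q$ uses neither extreme, then no level changes. If it uses both, then it passes from rung $0$ to rung $L$ while staying in the middle. This stretch is an ascent. $\blacksquare$

### Proof of Theorem 2

**Part (a).** Start at $o_e$. Raise each data field to $eD_v+\alpha_v$, where the numbers $0\leq\alpha_v<D_v$ encode a satisfying assignment of $\varphi_e$. We now climb the $K$ rounds that belong to $\varphi_e$.

For a block labelled $j$, raise every index to $j$, with $t=0$. Choose an active variable $w$ nearest to $Q$ in the second tree. No other variable on its path to $Q$ is active. Increase $t_w$ by one, pass its parity along this path, and let $Q$ climb one step. Doing this $\Lambda$ times completes the block.

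After each round, increase $p_P$ by one and pass its parity down the first tree. Every variable other than $Q$ makes a pulse flip, which we use to reset $(j,t)$ to $(1,0)$.

If $e=0$, we finish by raising each data field to $D_v$ and resetting the later fields. This gives $o_1$. If $e=1$, we finish with the sequence in Lemma 1(b), using the level flips to reset all later fields. This gives $o_0$.

**Part (b).** Suppose that there is a closed sequence. If no level changes in it, then the data fields are constant, as they can only increase. The pulses are then constant, by induction down the first tree. Next, the indices are constant. The fields $t$ are then constant, by induction along the second tree. Finally, the row of $Q$ is fixed, so $Q$ is constant too. This is impossible. By Lemma 1(c), there is therefore an ascent, and we count flips within it.

There are $O(1)$ level flips, and a data field only increases between the level flips of its variable. Hence, there are at most $c_1D$ flips of level or data type, for an integer constant $c_1$. Only $O(1)$ of these belong to $P$. We set $K=2c_1D$.

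It follows that $P$ makes $O(K)$ pulse flips. Between two pulse flips of any other $v$, either $v$ makes a level or data flip, or $p_{\tau(v)}$ changes. By induction down the first tree, every variable makes $O(K)$ flips of level, data or pulse type. Between these, it makes fewer than $2q$ index flips.

Call a flip of any of these four types *slow*. There are at most $c_2Kq$ slow flips, for an integer constant $c_2$. We set $\Lambda=2^m(2c_2q+2)$.

Suppose that $\varphi_e$ is unsatisfiable. Consider the first climb of each step during the ascent. These climbs occur in order, so the rounds occupy disjoint stretches. At least $K/2$ of the rounds of $\varphi_e$ contain no level or data flip. In such a round, the data fields encode one fixed assignment, and this falsifies some clause $C_j$ of $\varphi_e$. Thus, no variable with index $j$ is active during the round.

Take a stretch of this round that has no slow flip and contains a first climb from the block labelled $j$. Let $W$ be the set of variables $v\neq Q$ such that $v$ and all variables between $v$ and $Q$ in the second tree have index $j$. Then $\mathrm{In}(Q)\subseteq W$.

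For $v\in W$, the field $t_v$ is a bit. If $\mathrm{In}(v)\subseteq W$, then its preferred value depends only on the bits in $\mathrm{In}(v)$. Otherwise, its preferred value is $0$ throughout the stretch. These bits therefore form an acyclic standard CP-net, and they make fewer than $2^m$ flips. Some bit in $\mathrm{In}(Q)$ must flip between the first climbs of consecutive steps. Hence, the stretch contains at most $2^m$ first climbs from the block.

The block thus contains at least $\Lambda/2^m-1=2c_2q+1$ slow flips. Over $K/2$ rounds, this gives more than $c_2Kq$ slow flips, which is a contradiction.

Finally, every domain has size $O(Dq\Lambda)=O(Dq^2)$, and each row can be listed in time $d\cdot\mathrm{poly}(n,q)$. $\blacksquare$

### Proof of Theorem 4

The CP-net is acyclic and standard, and $o\neq o'$. Thus, $N\vDash o\succ o'$ if and only if $o'\leadsto o$.

**From an assignment to a flipping sequence.** Let the residues $a_v$ encode a satisfying assignment. Put $h_s=0$ for each root $s$. In topological order, choose integers $h_v$ with
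$$h_{\pi(v)}-h_v\equiv a_v\pmod D,$$
where $0\leq h_v<D$ for inner variables and $-D<h_v\leq0$ for leaves.

We proceed in stages $g=0,\dots,(K+D)q-1$. In stage $g$, let $y$ be a non-root whose group makes a literal of $C_{g\bmod q}$ true. Move every root and inner variable $u$ to slot $g+qh_u$ and tick $0$, and give the inner variables the message $y$. Then, for $t=1,\dots,\Lambda$, do the following.

1. Move each root $s$ to tick $t+\delta_s(y)$.
2. Let the inner variables climb step $t$, in topological order.
3. Let each leaf $v$ with $0\leq g+qh_v<Kq$ climb step $(g+qh_v,t)$.

Conditions (S1)–(S4) hold at every climb. Every leaf reaches the top, and all of the slots used are less than $I$. Moving the other variables to slot $I$ gives $o$.

**From a flipping sequence to an assignment.** Fix a sequence from $o'$ to $o$. Call a flip *slow* if it changes the slot or message of a root or inner variable. The pair $(i,y)$ of an inner variable only increases lexicographically, and the slot of a root only increases. Hence, there are $O(Kq)$ slow flips. Call a stretch *quiet* if it has no slow flip. In a quiet stretch, root ticks never decrease, and inner ticks move up only by climbing open steps.

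*Step 1: the climbs of a leaf form few runs.* For a leaf $z$, consider the first climb of each of its steps $(i,t)$, together with the message $y$ that supports it. These first climbs occur in order. Divide them into *runs*, which are maximal groups of consecutive first climbs that have the same $i$ and $y$ and have no slow flip between them.

Suppose that there is no slow flip between the first climbs of $(i,t)$ and $(i,t+1)$, and let their messages be $y$ and $y'$. If $z$ has an inner parent, then $y=y'$. Otherwise, $z$ has a root parent $s$, and $t+\delta_s(y)\leq t+1+\delta_s(y')$. This gives $y\leq y'$. Thus, the message changes fewer than $k$ times between successive slow flips or changes of $i$, and there are $O(Kq)$ runs.

*Step 2: within a run, the roots keep pace with the leaf.* Suppose that a run of $z$ contains the ticks $t-m,\dots,t$. Consider the quiet stretch from the first to the last of these climbs. Take any directed path $s\to v\to\cdots\to z$ from a root, where $v=z$ is allowed. Let $y_v$ be the message of $v$, or of the run if $v=z$.

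If a non-root climbs ticks $t-h,\dots,t$ in order during this stretch, then each of its inner parents is at tick $t-h$ and later at tick $t$. That parent therefore climbs $t-h+1,\dots,t$ in order. The path has fewer than $m$ arcs, so every non-root on it climbs tick $t$ during the stretch. In particular, $t_s=t+\delta_s(y_v)$ at some moment of the stretch.

Call a moment *steady for $z$* if the latest first climb of $z$ is $(i,t)$ and its run contains all of the ticks $t-m,\dots,t+m+1$. At such a moment, put $i_z=i$ and $\theta_z=t$, and let $y_z$ be the message of the run. Apply the previous paragraph to $t$ and to $t+m+1$. The first stretch precedes this moment and the second follows it. Since $t_s$ does not decrease during the run, every path as above satisfies
$$0\leq t_s-\delta_s(y_v)-\theta_z\leq m+1.\tag{1}$$
Moreover, $z$ and all of its inner ancestors climb during the run. Conditions (S1)–(S3) involve only slots and messages, so they hold for all of these variables at this moment.

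*Step 3: the leaves are usually steady together.* Define the *progress* of a leaf to be its number of first climbs so far. Define the progress of a root $s$ to be $i_s(\Lambda+\delta_{\max}+1)+t_s$. Progress never decreases. For a set $J$ of flips, let $\mu_u(J)$ be the total increase in the progress of $u$ caused by $J$. Put
$$\eta=Dq\Lambda+Kq.$$
Over the whole sequence, a leaf makes progress $Kq\Lambda$ and a root makes progress $Kq\Lambda+O(\eta)$.

Let $A_z$ be the set of flips whose preceding and following moments are both steady for $z$, and let $\bar A_z$ be its complement. By Step 1, $A_z$ is a union of $O(Kq)$ intervals, each within one run. It omits $O(1)$ first climbs from each run, so $\mu_z(\bar A_z)=O(Kq)$.

Let $s$ be a root ancestor of $z$. By (1), we have $|\mu_s(J)-\mu_z(J)|\leq m+1$ for every interval $J\subseteq A_z$. Hence, $\mu_s(A_z)\geq Kq\Lambda-O(Kq)$, and so $\mu_s(\bar A_z)=O(\eta)$. Now let $J$ be any union of $O(Kq)$ intervals. Splitting it into $J\cap A_z$ and $J\cap\bar A_z$ gives
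$$|\mu_s(J)-\mu_z(J)|=O(\eta).\tag{2}$$

The graph that joins each leaf to its root ancestors is connected, because $B$ is connected and every arc lies on a path from a root to a leaf. By (2), we therefore have $|\mu_z(J)-\mu_{z'}(J)|=O(\eta)$ for any two leaves $z,z'$. Taking $J=\bar A_{z'}$ gives $\mu_z(\bar A_{z'})=O(\eta)$.

Call a moment a *snapshot* if it is steady for every leaf. Fix one leaf $z_0$. We have shown that all but $O(\eta)$ of its first climbs are immediately followed by a snapshot. Each of its slots has $\Lambda$ first climbs. Thus, for all but $O(\eta/\Lambda)$ values $g\in\{0,\dots,Kq-1\}$, there is a snapshot with $i_{z_0}=g$.

*Step 4: each snapshot verifies a clause.* At a snapshot, (S1)–(S3) hold for every non-root. As $B$ is connected, all slots are congruent modulo $q$ to the same $j\in\{0,\dots,q-1\}$. By (S2), messages agree along every arc between non-roots. We show that any two children $v,v'$ of a root $s$ also have the same message.

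For each inner variable $w$, choose a leaf $z$ descended from it and put $\theta_w=\theta_z$. For each root $x$, put $\theta_x=t_x$. By (1), every arc $x\to w$ from a root satisfies
$$|\theta_x-\theta_w-\delta_x(y_w)|\leq m+1.$$
Every arc $u\to w$ between non-roots satisfies $|\theta_u-\theta_w|\leq m+1$. Indeed, the leaves that define $\theta_u$ and $\theta_w$ both descend from $u$, so we can apply (1) to two paths with the same first arc.

Since $s$ is not a cut vertex, some simple undirected cycle contains both $s\to v$ and $s\to v'$. For each root $x$ on this cycle, let $x^-$ and $x^+$ be its neighbours before and after it. Both are children of $x$. The differences in $\theta$ sum to zero around the cycle, so
$$\Big|\,\Delta\sum_x(k+1)^{\nu(x)}\big(y_{x^+}-y_{x^-}\big)\Big|\leq m(m+1)<\Delta.$$
The sum is an integer, so it is zero. If some difference $y_{x^+}-y_{x^-}$ were non-zero, then the one with the least $\nu(x)$ would be divisible by $k+1$. This is impossible, as its absolute value is less than $k$. In particular, $y_v=y_{v'}$.

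By connectivity, all non-roots have the same message $y$. Let $\alpha$ be the truth assignment that gives group $v$ the values encoded by $(i_{\pi(v)}-i_v)/q$ modulo $D$. Condition (S3) for the variable $y$ shows that $\alpha$ satisfies $C_j$.

*Step 5: some pass through the clauses uses a single assignment.* For each $g$ that has a snapshot with $i_{z_0}=g$, choose one. Call $g\in\{0,\dots,Kq-2\}$ *linked* if both $g$ and $g+1$ have snapshots. The number $U$ of values that are not linked is $O(\eta/\Lambda)$.

Every slot $i_u$ is non-decreasing along the chosen snapshots. If $g$ is linked, then its residue modulo $q$ changes between the two snapshots, so it increases by at least one. Call a linked $g$ *regular* if every slot increases by exactly one.

Each slot increases by at most $I=Kq+2Dq$ in total, and there are $Kq-1-U$ linked values. Hence, each slot increases by more than one for at most $2Dq+1+U$ linked values. The number of values $g$ that are not regular is therefore at most
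$$c\,(Dq+Kq/\Lambda),$$
for a positive integer constant $c$. We set $K=3cDq$ and $\Lambda=2cq$, so that this number is less than $K$.

One of the $K$ disjoint sets $\{hq,\dots,hq+q-2\}$, for $0\leq h<K$, must then consist of regular values. The snapshots for $hq,\dots,hq+q-1$ have the same slot differences, so they define the same assignment $\alpha$. They also cover every residue $j$ modulo $q$. By Step 4, $\alpha$ satisfies every clause of $\varphi$.

Finally, every domain has size $O(Kq\Lambda)=O(Dq^3)$, and each row can be listed in time $d\cdot\mathrm{poly}(n,q)$. $\blacksquare$
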